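# Minimax rates and a Newton-based algorithm for first-stage decisions learned from exogenous scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast the first-stage decision of a smooth, strongly convex, unconstrained stochastic program can be learned from $n$ independent scenarios, without conditional sampling. The number of stages is fixed but arbitrary. We assume that the sampled gradients and Hessians are locally bounded, that the mean Hessian is $\alpha$-Hölder in the decisions, and that the optimal policy lies in a known bounded convex class whose shattering dimension grows with exponent $p$. No regularity is assumed of the scenario law, or of the cost as a function of the scenario. We show that the minimax error has exponent $\min\{1/2,\ 1/p,\ (1+\alpha)/(2+p)\}$. For Lipschitz Hessians the first-stage decision thus needs about $\epsilon^{-2}+\epsilon^{-p}$ samples, against $\epsilon^{-2-p}$ for the policy. The upper bound comes from a single Newton step whose weights are generated by a stochastic approximation that need not converge. The lower bound holds even when each sampled cost function is revealed in full.

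*Key words:* Stochastic approximation, Hilbert spaces, stochastic programming, Newton method, minimax rates.

## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_q)$ be a random scenario with law $\zeta$, where $\xi_i$ takes values in a standard Borel space $\Xi_i$. Let $H:\mathbb R^q\to\mathbb R$ be a random cost defined on the same probability space, and put $h(w,\xi)=\mathbb E[H(w)\mid\xi]$. Fix $L\ge10$ and $\alpha\in[0,1]$.

**Assumption 1.1** *Almost surely, $H$ is twice continuously differentiable, $H(0)=0$, the entries of $\nabla H(0)$ lie in $[-L,L]$, and for all $w,w'$,*
$$\|\nabla^2H(w)\|\le L,\qquad \nabla^2h(w,\xi)\succeq I,\qquad \|\nabla^2h(w,\xi)-\nabla^2h(w',\xi)\|\le L|w-w'|^\alpha .$$

The $i$th scalar decision is taken after seeing $\xi_{[i]}=(\xi_1,\dots,\xi_i)$. A *policy* is a measurable map $f=(f_1,\dots,f_q)$ in which $f_i$ depends only on $\xi_{[i]}$. The square integrable policies form a Hilbert space $\mathscr H$. We take $\Xi_1,\dots,\Xi_k$ to be singletons, with $1\le k<q$, so that $f_1,\dots,f_k$ are constants. Further singletons give vector decisions at later stages.

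**Definition 1.1 (First-stage decision)** *Let $f^*$ be the unique minimizer of $F(f)=\mathbb E[H(f(\xi))]$ over $\mathscr H$. The optimal first-stage decision is $x^*=(f_1^*,\dots,f_k^*)$.*

**Assumption 1.2** *We are given nonempty classes $V_i$ of measurable $[-1,1]$-valued functions of $\xi_{[i]}$, and $f_i^*\in V_i$ up to null sets. For $i\le k$, $V_i=[-1,1]$.*

To avoid measurability questions, we suppose that each member of $V_i$ is a pointwise limit of a sequence from a fixed countable subset of $V_i$.

**Definition 1.2 (Shattering dimension)** *Points $z_1,\dots,z_D$ are $\delta$-shattered by $V_i$ if there are numbers $r_j$ such that, for every $s\in\{\pm1\}^D$, some $v\in V_i$ satisfies $s_j(v(z_j)-r_j)\ge\delta$ for all $j$. Let $D_i(\delta)$ be the supremum of such $D$, and let $D(\delta)=\max_iD_i(\delta)$.*

Suppose independent copies of $(\xi,H)$ arrive, and that we can neither choose a scenario nor return to it. Let $R_n$ be the infimum, over estimators $\hat x$ based on $n$ copies, of the supremum of $\mathbb E|\hat x-x^*|$ over all laws satisfying Assumptions 1.1 and 1.2.

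Kulkarni and Borkar [13] proposed solving stochastic programs from such exogenous samples by Newton-based stochastic approximation in a space of recourse functions. They concentrated on the recourse function and regarded the first-stage variable as routine. But the first-stage decision is the one that must be implemented now, and its optimality condition involves the unknown recourse. We ask how much of the cost of learning the recourse it has to bear.

Our main result, Theorem 6, is the following. If the $V_i$ are convex and $p=\limsup_{\delta\to0}\log D(\delta)/\log(1/\delta)$, then
$$\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}=\theta(p,\alpha):=\min\Big\{\frac12,\ \frac{1+\alpha}{2+p},\ \frac1p\Big\}.\tag{1}$$
For $\alpha>0$ there are three regimes.

| Size of the policy class | Exponent | Source of the error |
|---|---|---|
| $p\le2\alpha$ | $1/2$ | sampling noise |
| $2\alpha\le p\le2/\alpha$ | $(1+\alpha)/(2+p)$ | nonlinearity of the gradient |
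| $p\ge2/\alpha$ | $1/p$ | parts of the policy that the sample cannot resolve |

For example, a Hölder ball of smoothness $s$ on $[0,1]^d$ has $p=d/s$. The policy cannot be learned faster than $n^{-s/(2s+d)}$, even for a quadratic cost [21]. With a Lipschitz Hessian, the first-stage decision is learned at the rate $n^{-\min\{1/2,\,s/d\}}$, up to a logarithm when $s=d/2$. With a Hessian that is merely bounded, the case $\alpha=0$, this gain disappears.

The algorithm measures one gradient and one Hessian per scenario. Its constants are exponential in $q$, and for general classes it is not computationally efficient. For balls of reproducing kernel Hilbert spaces, which include the Sobolev class of [13], it reduces to two projected Robbins–Monro recursions (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the algorithm, and Section 4 the approximation of the policy class that it uses. Section 5 proves the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes.

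## 2 Background

### 2.1 Stochastic programming

Most complexity results for multistage programs allow conditional sampling, that is, drawing many continuations of one history. This is so for sample average approximation [19] and for the stochastic approximation methods of [14,22]. Recorded data offer one continuation of each history, so some regularity must link different histories.

Park and Hanasusanto [17] treat such data for Markovian uncertainty. Smith and Ruszczyński [20] treat conditional stochastic optimization with a parametric model of the conditional expectation. As in [13], we place the regularity on the optimal policy alone.

#### 2.1.1 A news vendor example

A vendor orders a quantity $x$ in the evening. In the morning a demand signal arrives, and the vendor sets a price $y$. The day's loss $H(x,y)$ is still random at that point. This is the case $k=1$, $q=2$, provided that the loss is smooth and strongly convex and that no constraint binds.

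The condition for the best order is $\mathbb E[\partial_xh(x^*,f_2^*(\xi),\xi)]=0$. An error in the pricing rule enters this equation to first order. A Newton step removes that term by weighting the price derivative with $-\partial_{xy}h/\partial_{yy}h$. Under our assumptions this weight is an arbitrary bounded measurable function of $\xi$, so it cannot be learned at any uniform rate.

### 2.2 Stochastic approximation and estimation of functionals

In statistics the Newton weight is called the Riesz representer. Debiased estimators learn it, and their bias is the product of its error with the error of the nuisance function [7]. That product cannot be improved without structural information [4].

The closest earlier work is that of Hirshberg and Wager [11]. For linear functionals of a regression function, they choose weights that balance the error over a Donsker class, and they need no smoothness of the representer. We take the idea of balancing from them.

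Their weights are computed from the whole design, and two features of our problem prevent this. The role of the design is played here by the sampled Hessian, which is correlated with the gradient noise. Moreover, the weight at each stage must not depend on later stages of the same scenario.

Higher order influence functions [16,18] also improve on first-order debiasing, mainly for bilinear functionals over Hölder classes. The exponent $s/d$ is the one suggested by that theory for a rough design, and we claim no priority for that special case. What is added here is the formula (1) for nonlinear costs, any number of stages and every bounded convex policy class.

Several tools are borrowed. Predictable debiasing weights appear in [8]. We choose ours by Blackwell's approachability argument [5], in its no-regret form [1]. Chaining of online learners is used in [9], and the surrogate loss in our pilot iteration follows [10]. The lower bounds use moment matching as in [15].

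## 3 The stochastic approximation algorithm

Write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $\|f\|_r=(\int|f|^r\,d\zeta)^{1/r}$. Logarithms are natural unless a base is shown. The letter $C$ denotes constants depending only on $q$, $L$ and, where they occur, $K$ and $p$.

The algorithm first computes a rough policy $\hat f$. It then corrects a first-stage coordinate $\iota\le k$ by
$$\hat x_\iota=\hat f_\iota-\frac1n\sum_{t=1}^n\gamma_t^Tg_t,\tag{2}$$
where $g_t$ is a gradient sampled at $\hat f$. If $A_t$ is the sampled Hessian, the first-order error of (2) is
$$\frac1n\sum_t(e_\iota-A_t\gamma_t)^T(\hat f-f^*)(\xi^t).$$
We make this sum small simultaneously for every candidate value of $\hat f-f^*$. An online learner proposes a direction in which the sum is growing, and $\gamma_t$ is chosen to stop the growth in that direction.

### 3.1 Non-anticipative weights

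Given a direction $u\in\mathbb R^q$, we need a bounded $\gamma$ with $\gamma^TAu\ge|u|$ for every admissible Hessian $A$. The choice $u/|u|$ has this property, but its early coordinates depend on the later coordinates of $u$. The following rule avoids that. Put $B_i=2(2L+1)^{i-1}$ and
$$\omega_i=\min_{j\le i}\frac{B_j}{|u_j|},\qquad\Gamma_i(u)=\omega_iu_i,$$
with $\Gamma_i(u)=0$ when $u_i=0$.

**Lemma 3.1** *$\Gamma_i(u)$ depends only on $u_1,\dots,u_i$, and $|\Gamma(u)|\le B:=2B_q$. If $I\preceq A\preceq LI$, then $\Gamma(u)^TAu\ge|u|$.*

**Proof :** The first two claims follow from the definition, which gives $|\Gamma_i(u)|\le B_i$.

Let $u\ne0$ and choose $\tau$ with $\omega_q=B_\tau/|u_\tau|$. For $i\ge\tau$ we have $\omega_i=\omega_q$. For $i<\tau$ we have $\omega_i\ge\omega_q$, so $|\Gamma_i(u)-\omega_qu_i|\le B_i$. Hence
$$|\Gamma(u)-\omega_qu|\le\sum_{i<\tau}B_i\le\frac{B_\tau}{2L}.$$
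Since $\omega_q|u|\ge B_\tau$, it follows that
$$\Gamma(u)^TAu\ge\omega_q|u|^2-\frac{B_\tau}{2L}\,L|u|\ge\frac{B_\tau}2|u|\ge|u|.\qquad\square$$

### 3.2 The algorithm

Suppose that $D(\delta)\le K\delta^{-p}$ on $(0,1]$, with $0<p<\infty$, and let $n\ge2$. Set
$$J=\lceil\min\{\tfrac12,\tfrac1p\}\log_2n\rceil,\qquad j_0=\Big\lceil\frac{\log_2n}{2+p}\Big\rceil\le J,\qquad\beta=\frac1{4q(L+1)^2}.$$
Let $\operatorname{clip}_j$ denote projection onto $[-9\cdot2^{-j},9\cdot2^{-j}]$. Each of the three phases uses $n$ fresh samples, which we denote by $(\xi^t,H^t)$, $t=1,\dots,n$.

**Algorithm 1. Stochastic approximation for the first-stage decision**

1. *Nets.* For $i\le q$ and $1\le j\le J$, choose a smallest set $\mathcal N_{ij}\subset V_i$ that approximates every member of $V_i$ within $2^{-j}$ at the $n$ observed scenarios. Put $\mathcal N_{i0}=\{0\}$, and define
$$\mathcal P=\prod_i\mathcal N_{ij_0},\qquad\mathcal C_{ij}=\{\pm\operatorname{clip}_j(v-v')\,e_i:\ v\in\mathcal N_{ij},\ v'\in\mathcal N_{i,j-1}\}.$$

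2. *Pilot iteration.* For $t=1,\dots,n$:
   - i. Let $f^t$ be the mean of $\mathcal P$ under weights proportional to $\exp(-\beta\sum_{s<t}\lambda_s(f))$.
   - ii. Measure $g_t=\nabla H^t(f^t(\xi^t))$.
   - iii. Put $\lambda_t(f)=g_t^T(f-f^t)(\xi^t)+\frac12|(f-f^t)(\xi^t)|^2$.

   Set $\hat f=\frac1n\sum_tf^t$.

3. *Newton iteration.* For $t=1,\dots,n$, measure $g_t=\nabla H^t(\hat f(\xi^t))$ and $A_t=\nabla^2H^t(\hat f(\xi^t))$. Separately for each $\iota\le k$:
   - i. On each of the sets $\{\pm\hat f\}$ and $\mathcal C_{ij}$, form the mean under weights proportional to $\exp(\eta\sum_{s<t}z_s^Tu(\xi^s))$. Let $u^t$ be the sum of these means.
   - ii. Put $\gamma_t=\Gamma(u^t(\xi^t))$ and $z_t=e_\iota-A_t\gamma_t$.

   Output $\hat x_\iota$ as in (2).

The step size $\eta$ for each set is given in Section 5.1. The Hessian enters only through the products $A_t\gamma_t$, and no matrix is inverted.

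## 4 Justification for the finite approximation

The nets are accurate only at the observed scenarios. We show that they also approximate $f^*$ under the unknown law $\zeta$. We use the following known bound.

**Theorem 1 ([2]; [3], Theorem 12.8)** *There are absolute constants $c,C_0>0$ with the following property. Given $m$ points and $\delta\in(0,1]$, the class $V_i$ has a subset of log-cardinality at most $C_0(1+D_i(c\delta))\log^2(4m/\delta)$ that approximates every member of $V_i$ within $\delta$ at these points.*

Thus, for $j\le J$, a $2^{-j}$-net on any $2n$ points needs at most $e^{E_j}$ elements, where
$$E_j=C\,2^{jp}\log^2n\ge1.$$

**Lemma 4.1** *Fix $i$. Let $\pi_0=0$, and let $\pi_j\in\mathcal N_{ij}$ be within $2^{-j}$ of $f_i^*$ at the scenarios of phase 1. Put $\tilde f_i=\sum_{j=1}^J\operatorname{clip}_j(\pi_j-\pi_{j-1})$. Then, for $1\le j\le J$,*
$$\mathbb E\|\pi_j-f_i^*\|_2^2\le C\Big(4^{-j}+\frac{E_j}n\Big),\tag{3}$$
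*and*
$$\mathbb E\|\tilde f_i-f_i^*\|_1\le C2^{-J}+CJ\sum_{l=1}^J2^{-l}\sqrt{E_l/n}.\tag{4}$$

**Proof :** For $1\le l\le J$, let $\epsilon_l$ be the supremum of $\zeta(|v-f_i^*|>3\cdot2^{-l})$ over all $v\in V_i$ that are within $2^{-l}$ of $f_i^*$ on the sample. We first bound $\epsilon_l$ by the usual double sample argument.

Suppose $\epsilon_l>\varepsilon\ge8/n$, with witness $v$. Draw a second sample of size $n$. By Chebyshev's inequality, with probability at least $1/2$ it contains at least $\varepsilon n/2$ points where $|v-f_i^*|>3\cdot2^{-l}$.

Pair the two samples, condition on the unordered pairs, and fix a $2^{-l}$-net on all $2n$ points. In the event just described, some element of this net differs from $f_i^*$ by more than $2\cdot2^{-l}$ at no fewer than $\varepsilon n/2$ points, all of them in the second sample. For each element, this has conditional probability at most $2^{-\varepsilon n/2}$. Hence $\mathbb P(\epsilon_l>\varepsilon)\le2e^{E_l}2^{-\varepsilon n/2}$, and integration gives
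$$\mathbb E\epsilon_l\le C\min\{1,E_l/n\}\le C\sqrt{E_l/n}.\tag{5}$$

Now put $d_j=|\pi_j-f_i^*|\le2$ and $b_j=(d_j-3\cdot2^{-j})_+$, so that $b_0=0$. For every $1\le l\le j$ we have $\zeta(d_j>3\cdot2^{-l})\le\epsilon_l$. Summing over dyadic ranges gives
$$\|d_j\|_2^2\le9\cdot4^{-j}+36\sum_{l\le j}4^{-l}\epsilon_l,\qquad\|b_j\|_1\le3\sum_{l\le j}2^{-l}\epsilon_l.$$
The first inequality and (5) prove (3).

Next, $|\pi_j-\pi_{j-1}|\le9\cdot2^{-j}+b_j+b_{j-1}$. Clipping therefore changes this increment by at most $b_j+b_{j-1}$. Telescoping gives
$$|\tilde f_i-f_i^*|\le3\cdot2^{-J}+2\sum_{j\le J}b_j,$$
and (4) follows from (5). $\square$

## 5 Convergence analysis

### 5.1 Preliminaries

Optimality of $f^*$ over $\mathscr H$ means that
$$\mathbb E[\varphi(\xi)^T\nabla h(f^*(\xi),\xi)]=0\qquad\text{for every }\varphi\in\mathscr H.\tag{6}$$
Together with Assumption 1.1, this gives
$$\tfrac12\|f-f^*\|_2^2\le F(f)-F(f^*)\le\tfrac L2\|f-f^*\|_2^2.\tag{7}$$
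All measurements are made in $[-1,1]^q$. Hence $|g_t|\le2L\sqrt q$ and $|z_t|\le1+BL$.

We use the standard bound for exponential weights ([6], Theorem 2.2). Suppose $M$ alternatives receive payoffs in $[-b,b]$ for $n$ rounds, and take $\eta=b^{-1}\sqrt{2\log M/n}$. For every payoff sequence, the total payoff of the best alternative exceeds that of the weighted means by at most
$$b\sqrt{2n\log M}.\tag{8}$$
In phase 3 we take $b=(1+BL)\sqrt q$ for $\{\pm\hat f\}$, and $b=9(1+BL)2^{-j}$ for $\mathcal C_{ij}$.

### 5.2 Convergence of the pilot iteration

**Lemma 5.2** *Conditionally on phase 1,*
$$\mathbb E\|\hat f-f^*\|_2^2\le L\min_{f\in\mathcal P}\|f-f^*\|_2^2+\frac{2\log|\mathcal P|}{\beta n}.$$

**Proof :** The map $v\mapsto\exp(-\beta(g_t^Tv+|v|^2/2))$ is concave on $\{|v|\le2\sqrt q\}$, because $\beta|g_t+v|^2\le1$ there. The weighted mean of $(f-f^t)(\xi^t)$ is zero. By Jensen's inequality, the weighted mean of $e^{-\beta\lambda_t(f)}$ is at most one.

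The total weight therefore never increases. For every $f\in\mathcal P$, this gives
$$-\sum_t\lambda_t(f)\le\beta^{-1}\log|\mathcal P|.$$
By strong convexity, the conditional mean of $\lambda_t(f)$ given the past is at most $F(f)-F(f^t)$. Averaging and using convexity of $F$, we obtain $\mathbb EF(\hat f)\le F(f)+\log|\mathcal P|/(\beta n)$. Now apply (7). $\square$

### 5.3 Convergence of the Newton iteration

The next theorem is the main step. It applies to any pilot and any online learner.

**Theorem 2** *Let Assumption 1.1 hold, and let $f^*$ and a fixed policy $\hat f$ take values in $[-1,1]^q$. Let $\mathcal U=-\mathcal U$ be a fixed nonempty set of bounded policies. Suppose each $u^t$ is a bounded policy determined by the samples before time $t$. Define $\gamma_t$, $z_t$ and $\hat x_\iota$ as in phase 3, and suppose that, surely,*
$$\sup_{u\in\mathcal U}\sum_{t=1}^nz_t^T(u-u^t)(\xi^t)\le n\rho.\tag{9}$$
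*Then, with $\Delta=\hat f-f^*$,*
$$\mathbb E|\hat x_\iota-x_\iota^*|\le\rho+C\Big(n^{-1/2}+\|\Delta\|_2^{1+\alpha}+\inf_{u\in\mathcal U}\|\Delta-u\|_1\Big).$$

**Proof :** Since $\Delta_\iota$ is a constant and $A_t$ is symmetric,
$$\hat x_\iota-x_\iota^*=\frac1n\sum_tz_t^T\Delta(\xi^t)-\frac1n\sum_tX_t,\qquad X_t=\gamma_t^T\big(g_t-A_t\Delta(\xi^t)\big).\tag{10}$$

Consider the first sum. Given the past and $\xi^t$, the vector $\gamma_t$ is fixed. The matrix $A_t$ has conditional mean $\bar A_t=\nabla^2h(\hat f(\xi^t),\xi^t)$, and $I\preceq\bar A_t\preceq LI$. By Lemma 3.1,
$$\mathbb E[z_t^Tu^t(\xi^t)\mid\text{past},\xi^t]=u^t_\iota-\gamma_t^T\bar A_tu^t(\xi^t)\le u_\iota^t-|u^t(\xi^t)|\le0.$$
Combining this with (9) and the symmetry of $\mathcal U$ gives
$$\mathbb E\sup_{u\in\mathcal U}\Big|\frac1n\sum_tz_t^Tu(\xi^t)\Big|\le\rho.$$
Replacing a fixed $u$ by $\Delta$ costs at most $(1+BL)\|\Delta-u\|_1$ in expectation. This bounds the first term of (10).

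For the second term, Taylor's formula gives
$$\mathbb E[g_t-A_t\Delta(\xi^t)\mid\text{past},\xi^t]=\nabla h(f^*(\xi^t),\xi^t)+r_t,\qquad|r_t|\le L|\Delta(\xi^t)|^{1+\alpha}.$$
By the first claim of Lemma 3.1, the map $\xi\mapsto\Gamma(u^t(\xi))$ is itself a bounded policy. Thus (6) applies to it, and
$$\big|\mathbb E[X_t\mid\text{past}]\big|\le BL\int|\Delta|^{1+\alpha}d\zeta\le BL\|\Delta\|_2^{1+\alpha}.$$
Finally, $|X_t|\le4BL\sqrt q$. The martingale part of $\frac1n\sum_tX_t$ therefore has mean absolute value at most $Cn^{-1/2}$. $\square$

**Theorem 3** *Let Assumptions 1.1 and 1.2 hold, and let $0<p<\infty$. The classes $V_i$ need not be convex.*

*(a) If $D(\delta)\le K\delta^{-p}$ on $(0,1]$, then Algorithm 1 uses $3n$ samples and satisfies*
$$\mathbb E|\hat x-x^*|\le Cn^{-\theta(p,\alpha)}\log^3n.$$

*(b) Suppose each $V_i$ has uniform-norm $\delta$-nets of log-cardinality at most $K\delta^{-p}$ for $\delta\in(0,1]$, and these nets are used in phase 1. Then the bound is $Cn^{-\theta(p,\alpha)}$ for $p\ne2$, with an additional factor $\log n$ for $p=2$.*

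**Proof :** We have $\log|\mathcal P|\le qE_{j_0}$. Lemma 5.2, (3) and the choice of $j_0$ give
$$\mathbb E\|\Delta\|_2^2\le Cn^{-2/(2+p)}\log^2n.\tag{11}$$

Condition on the first two phases, and take for $\mathcal U$ the Minkowski sum
$$\mathcal U=\{\pm\hat f\}+\sum_{i,j}\mathcal C_{ij}.$$
This set is symmetric. It contains $\hat f-\tilde f$, where $\tilde f$ has the components given in Lemma 4.1. Hence $\inf_{u\in\mathcal U}\|\Delta-u\|_1\le\|\tilde f-f^*\|_1$.

The payoff $z_t^Tu(\xi^t)$ is linear in $u$, so the left side of (9) is the sum of the regrets on the separate summands. Since $\log|\mathcal C_{ij}|\le3E_j$, the bound (8) gives (9) with
$$\rho=Cn^{-1/2}+C\sum_{j\le J}2^{-j}\sqrt{E_j/n}.$$
By the choice of $J$,
$$2^{-J}+n^{-1/2}\sum_{j\le J}2^{j(p/2-1)}\le Cn^{-\min\{1/2,\,1/p\}},\tag{12}$$
with an additional factor $\log n$ when $p=2$.

Substitute (4), (11) and (12) into Theorem 2. Take expectations, using Jensen's inequality for the term $\|\Delta\|_2^{1+\alpha}$, and sum over $\iota\le k$. This proves (a).

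In case (b) we may take $E_j=C2^{jp}$. Also $|\pi_j-f_i^*|\le2^{-j}$ everywhere, so no clipping occurs and $\|\tilde f-f^*\|_1\le C2^{-J}$. The same calculation then has no logarithms apart from the one in (12). $\square$

### 5.4 A recursion in Hilbert space

Nets are unnecessary when $V_i$ is the unit ball of a separable reproducing kernel Hilbert space, with a measurable kernel satisfying $K_i(z,z)\le1$. Let $\Pi_W$ denote projection onto $W$ in that space. Starting from zero, replace the updates of phases 2 and 3 by
$$f_i^{t+1}=\Pi_{V_i}\big(f_i^t-n^{-1/2}g_{t,i}K_i(\xi^t_{[i]},\cdot)\big),\qquad u_i^{t+1}=\Pi_{2V_i}\big(u_i^t+n^{-1/2}z_{t,i}K_i(\xi^t_{[i]},\cdot)\big).\tag{13}$$

**Theorem 4** *Let Assumption 1.1 hold with $\alpha=1$. Suppose $f^*$ takes values in $[-1,1]^q$, and $\|f^\circ-f^*\|_2\le\varepsilon\le1$ for some $f^\circ\in\prod_iV_i$. Then the scheme (13) satisfies*
$$\mathbb E|\hat x-x^*|\le C(n^{-1/2}+\varepsilon).$$

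**Proof :** Projected gradient steps of size $n^{-1/2}$, with gradients bounded by $G$ on a convex set of diameter $R$, have regret at most $(R^2+G^2)\sqrt n/2$ for linear losses [23].

For the first recursion, this and convexity give $\mathbb EF(\hat f)\le F(f^\circ)+Cn^{-1/2}$. By (7), $\mathbb E\|\Delta\|_2^2\le C(n^{-1/2}+\varepsilon^2)$.

For the second recursion, it gives (9) with $\mathcal U=\prod_i2V_i$ and $\rho=Cn^{-1/2}$. Since $\hat f-f^\circ\in\mathcal U$, Theorem 2 completes the proof. $\square$

The term $\varepsilon$ permits a finite dimensional implementation. Consider $W^{1,2}(0,1)$ with $\|v\|^2=2v(0)^2+2\int v'^2$. Linear interpolation on $n$ equal intervals does not increase this norm. It moves a member of the unit ball by at most $n^{-1/2}$, uniformly. For a Sobolev ball as in [13], recursions of dimension $n+1$ therefore give first-stage error $O(n^{-1/2})$ under every scenario law.

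## 6 Optimality of the rate

In this section the estimator sees each function $H^t$ in full. The bounds therefore apply to every method that measures values or derivatives, adaptively or not.

**Theorem 5** *There are absolute constants $c>0$ and $n_0$ such that the following hold for $n\ge n_0$. Let $i>k$, let $V_i$ be convex, and let $\delta\in(0,1]$.*

*(a) $R_n\ge cn^{-1/2}$.*

*(b) If $D_i(\delta)\ge n\delta^2$, then $R_n\ge c(\delta/\log n)^{1+\alpha}$.*

*(c) If $D_i(\delta)\ge ne^{2\sqrt{\log n}}$, then $R_n\ge c\,\delta\,17^{-\sqrt{\log n}}$.*

**Proof :** In each case we construct two priors on instances, indexed by $\sigma\in\{\pm1\}$. Under prior $\sigma$, we will have $\sigma x_1^*\ge\varepsilon$ with probability at least $7/8$. The two laws of the data will be within $1/4$ in total variation. The sign of any estimator then fails to identify $\sigma$ with average probability at least $3/8$. It follows that $R_n\ge\varepsilon/4$.

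Write $x=w_1$. Every coordinate $w_l$ not mentioned below receives the separate cost $(w_l-v_l(\xi_{[l]}))^2$, for a fixed $v_l\in V_l$. We subtract $H(0)$ throughout.

*Part (a).* Take a constant scenario and the cost $(x-U)^2$, where $U\in\{\pm1\}$ has mean $\sigma/(8\sqrt n)$. Then $x_1^*=\sigma/(8\sqrt n)$. The Kullback–Leibler divergence between the two data laws is at most $3/64$, and Pinsker's inequality applies.

*Preparation for (b) and (c).* Let $z_1,\dots,z_D$ be $\delta$-shattered by $V_i$, with levels $r_j\in[-1,1]$. We claim that every vector $r+y$ with $y\in[-\delta,\delta]^D$ is the restriction of a member of $V_i$ to these points.

If not, a linear functional $a$ strictly separates $r+y$ from the convex hull of the $2^D$ shattering witnesses, and is larger at $r+y$. But the witness $v$ with the sign pattern of $a$ satisfies
$$a^Tv\ge a^Tr+\delta\sum_j|a_j|\ge a^T(r+y),$$
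which is a contradiction.

Let $\xi_{[i]}$ be uniform on these points, and fix the later coordinates of $\xi$. At $z_j$, write $y=w_i-r_j$. Assumption 1.2 then holds whenever the optimal $y$ lies in $[-\delta,\delta]$ at every point and $|x_1^*|\le1$.

For an integer $m\ge1$, let $\nu_+$ put mass $2^{-m}\binom{m+1}l$ at $l/(m+1)$ for each even $l\le m+1$. Define $\nu_-$ in the same way for odd $l$. These are probability measures. Their moments agree up to degree $m$, because finite differences of order $m+1$ annihilate polynomials of degree at most $m$.

*Part (b).* Take $D=\lceil n\delta^2\rceil\le n$, $m=\lceil\log n\rceil$ and $b=\delta/(m+1)$. Under prior $\sigma$, draw $t_1,\dots,t_D$ independently from $\nu_\sigma$. At $z_j$, the sampled cost is
$$y^2-2Uy+x^2-\frac{b^{2+\alpha}}{20}\sin\frac xb\,\cos\frac{\pi y}b,$$
where $U\in\{\pm1\}$ has mean $\delta t_j$.

The second and third derivative tensors of $\sin x\cos\pi y$ have norms at most $11$ and $36$. The Hessian of the cost therefore lies between $I$ and $3I$. Between two points at distance $d$, it changes by at most
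$$\tfrac1{20}b^\alpha\min\{22,\,36d/b\}\le2d^\alpha.$$
The entries of the gradient at $w=0$ are at most $5$ in absolute value. Thus Assumption 1.1 holds.

At $y=\delta t_j$ we have $\sin(\pi y/b)=0$ and $\cos(\pi y/b)=\sigma$. This $y$ is therefore optimal for every $x$, and the first-stage condition becomes
$$40x=\sigma b^{1+\alpha}\cos(x/b).$$
Its solution has $|x|\le b/40$. Hence $\sigma x_1^*\ge b^{1+\alpha}/80$.

It remains to compare the data laws. Condition on the scenarios, and suppose that $z_j$ occurs $N_j$ times. The signs observed there have density $\int\prod_l(1+\delta tU_l)\,d\nu_\sigma(t)$ with respect to uniform signs. Expand the product and use the orthogonality of distinct products of signs. The squared $L^2$ distance between the two densities is at most
$$\sum_{l>m}\binom{N_j}l\delta^{2l}.$$
Since $\mathbb E\binom{N_j}l\le(n/D)^l/l!$ and $n\delta^2\le D$, this has expectation at most $2/(m+1)!$. Summing over $j$ bounds the total variation distance by $n\sqrt{2/(m+1)!}$, which tends to zero. This proves (b).

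*Part (c).* Take $D=\lceil ne^{2\sqrt{\log n}}\rceil$ and $m=\lceil\sqrt{\log n}\rceil$. Under prior $\sigma$, draw independent uniform signs $s_j$. Then draw the $t_j$ independently from $\nu_{\sigma s_j}$, and put $a_j=2+t_j$. At $z_j$, the sampled cost is
$$\tfrac12ay^2-\delta s_jy-xy+\tfrac32x^2,$$
where $a\in\{2,3\}$ has mean $a_j$. The Hessian is constant in $(x,y)$ and lies between $I$ and $4I$. The entries of the gradient at $w=0$ are at most $4$ in absolute value.The optimality conditions give
$$x_1^*=\delta\,\frac{D^{-1}\sum_js_j/a_j}{3-D^{-1}\sum_j1/a_j},\qquad y_j^*=\frac{\delta s_j+x_1^*}{a_j}.$$
Thus $|x_1^*|\le\delta/5$ and $|y_j^*|\le\delta$, so the instance is admissible.

The finite difference formula for the reciprocal function gives
$$\varrho:=\int\frac{d(\nu_+-\nu_-)(t)}{2+t}=\frac{2^{-m}(m+1)!\,(m+1)^{-(m+1)}}{\prod_{l=0}^{m+1}\big(2+\frac l{m+1}\big)}\ge17^{-(m+2)}.$$
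The variables $s_j/a_j$ are independent, with mean $\sigma\varrho/2$ and variance at most $1/4$. By Chebyshev's inequality, $\sigma x_1^*\ge\delta\varrho/12$ with probability at least $1-4/(D\varrho^2)$. This probability tends to one.

A sample at $z_j$ reveals $s_j$ and one Bernoulli variable with mean $t_j$. If no point occurs more than $m$ times, moment matching makes the two conditional data laws identical. The total variation distance is therefore at most
$$D\binom n{m+1}D^{-(m+1)}\le n(n/D)^m\le1/n.$$
This proves (c). $\square$

**Theorem 6** *Fix $q$, $k$, $L\ge10$, $\alpha\in[0,1]$, and convex classes $V_i$ as in Assumption 1.2. Let $p=\limsup_{\delta\to0}\log D(\delta)/\log(1/\delta)\in[0,\infty]$. Then (1) holds, with the conventions $1/0=\infty$ and $1/\infty=0$.*

*If, moreover, $D(\delta)\asymp\delta^{-p}$ as $\delta\to0$, with $0<p<\infty$, then there is a constant $C'$ such that, for all large $n$,*
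$$n^{-\theta(p,\alpha)}e^{-C'\sqrt{\log n}}\le R_n\le C'n^{-\theta(p,\alpha)}\log^3n.$$

**Proof :** For every finite $p'>p$, there is a $K$ with $D(\delta)\le K\delta^{-p'}$ on $(0,1]$. By Theorem 3, the left side of (1) is at least $\theta(p',\alpha)$. Let $p'\downarrow p$. When $p=\infty$, this inequality follows from the boundedness of $R_n$.

Conversely, Theorem 5(a) bounds the left side of (1) by $1/2$, which settles the case $p=0$. Otherwise let $0<p''<p'<p$. A class of constants shatters at most one point. Hence there are an index $i>k$ and a sequence $\delta\to0$ along which $D_i(\delta)\ge\delta^{-p'}$.

Theorem 5(b), with $n=\lfloor\delta^{-2-p'}\rfloor$, bounds the left side of (1) by $(1+\alpha)/(2+p')$. Theorem 5(c), with $n=\lfloor\delta^{-p''}\rfloor$, bounds it by $1/p''$. Letting $p',p''\uparrow p$ proves (1).

For the last assertion, the upper bound is Theorem 3(a). For the lower bound, use Theorem 5(a), then 5(b) with $\delta$ a small multiple of $n^{-1/(2+p)}$, and then 5(c) with $\delta$ a small multiple of $(ne^{2\sqrt{\log n}})^{-1/p}$. $\square$

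For a Hölder ball of smoothness $s$ on $[0,1]^d$, the uniform entropy is $O(\delta^{-d/s})$ [12], and disjoint bump functions shatter a constant multiple of $\delta^{-d/s}$ points. Theorems 3(b) and 6 therefore give the example in the introduction.

## 7 Conclusions

Under Assumptions 1.1 and 1.2, with convex policy classes, two numbers determine the minimax exponent for the first-stage decision. They are the growth exponent of the policy class and the Hölder exponent of the Hessian. The number of stages does not enter separately. When the Hessian is Lipschitz, the sampling cost $\epsilon^{-2}$ and the dimension $\epsilon^{-p}$ add, although they multiply in the cost of learning the policy.

The results do not cover binding constraints. The upper bound uses sampled Hessians, and we have not determined the exponent when each scenario supplies only one noisy gradient or value. We also leave open the factor $e^{O(\sqrt{\log n})}$ between the two bounds, and whether the constants must grow exponentially with the number of stages.
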